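# A short proof of the bounded Lagrange multiplier rule for general nonsmooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimization of a locally Lipschitz function $f$ subject to $F(x)\in\Lambda$ and $x\in\Omega$, where $F$ is a locally Lipschitz map between Asplund spaces and the two sets are closed. Movahedian introduced three constraint qualifications, each with a constant $c>0$. Under any one of them (the first combined with sequential normal compactness of both sets), her multiplier rule gives at a local minimizer a Lagrange multiplier of norm at most $\nu$, for every $\nu>l_f/c$. Here $l_f$ is a Lipschitz constant of $f$, and under the third qualification multipliers are measured in the maximum norm. We prove this rule by applying Ekeland's principle and the fuzzy sum rule to a single function, the objective truncated from below plus a linear penalty. No error bound, stability criterion or coderivative calculus is used. The argument gives the sharp bound $l_f/c$ itself, and under the first qualification it needs sequential normal compactness of $\Lambda$ only.

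**Keywords** Lagrange multipliers · Constraint qualification · Ekeland's variational principle · Fuzzy sum rule · Asplund space · Equilibrium constraints

**Mathematics Subject Classification** 49J52 · 49J53 · 90C48

## 1 Introduction

Our subject is the size of the Lagrange multipliers of the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad F(x)\in\Lambda,\quad x\in\Omega. \tag{1}$$

Throughout, $X$ and $Y$ are Asplund spaces, $\Omega\subseteq X$ and $\Lambda\subseteq Y$ are closed, and $\bar x$ belongs to the feasible set $S:=\Omega\cap F^{-1}(\Lambda)$. The maps $f:X\to\mathbb R$ and $F:X\to Y$ are Lipschitz near $\bar x$, with constants $l_f$ and $L$. A pair $(z^*,y^*)\in N(\bar x;\Omega)\times N(F(\bar x);\Lambda)$ is a *Lagrange multiplier* at $\bar x$ if

$$-z^*\in\partial f(\bar x)+D_N^*F(\bar x)(y^*). \tag{2}$$

The notation is explained in Sect. 2, and $\mathcal M(f)$ denotes the set of these pairs. We address two questions.

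1. Can a multiplier bound be derived from a constraint qualification without first proving that the constraint system is stable?
2. If the qualification holds with constant $c$, is there a multiplier of norm at most $l_f/c$?

Gauvin [1] showed that, for smooth finite-dimensional programs, the Mangasarian–Fromovitz condition characterizes a nonempty bounded multiplier set. Results of this kind were then obtained in Banach spaces [2] and for Lipschitz data [3, 4]. Movahedian [5] introduced three qualifications for (1), called (RCQ), (sRCQ1) and (sRCQ2). Her main result [5, Theorem 4.3] provides under each of them a multiplier of norm at most $\nu$, for any $\nu>l_f/c$. With (RCQ), both sets are also assumed to be sequentially normally compact (SNC).

The proof in [5] first establishes calmness of the perturbed feasible set. This stage uses the Mordukhovich criterion, a calculus of normal compactness [6] and a modulus estimate of Zheng and Ng [7]. The proof then passes to an exact penalty problem, invokes an optimality theorem for that problem, and computes the resulting coderivative.

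The shortest route known to us from the literature still has two stages. An error bound is obtained from Ekeland's principle and the fuzzy sum rule [8, 9]. Clarke's exact penalization [10] and limiting calculus then produce the multiplier. Mohammadi and Mordukhovich [11] obtain bounded multipliers from such an error bound, and Mao and Ye [12] develop a directional version of the two stages. Ioffe's optimality alternative [8, Sect. 8.2] replaces the stages by a regular and a singular case. In either form, subgradients of two different functions must be analyzed: the constraint violation and the penalized objective. Kruger and Mehlitz [13] reach approximate stationarity directly, but under a relative lower semicontinuity assumption, which is automatic in finite dimensions.

We work with one function. Let $w$ be a perturbation of the constraints that makes $x$ feasible, and put

$$\varphi(x,w):=\max\{f(x),\,f(\bar x)-\varepsilon^2\}+\nu\|w\|,$$

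with $\nu$ slightly larger than $l_f/c$. The truncation makes $(\bar x,0)$ an $\varepsilon^2$-minimizer, so Ekeland's principle yields a nearly stationary point close to it. Either of (sRCQ1) and (sRCQ2) forces that point to be $(\bar x,0)$ itself. The truncation is inactive there, and the stationarity relation becomes (2) in the limit. The case of (RCQ) reduces to that of (sRCQ1) by normalization. Both questions thus have a positive answer under the hypotheses of [5].

The shift of the objective by a small constant before applying Ekeland's principle is due to Clarke [14]. Its truncated form is familiar from optimal control [15]. Liu, Lü, Zhang and Zhang [16] use that form to derive Fritz John conditions, together with infeasible points of smaller objective value. What we add is the combination with a linear penalty of weight just above $l_f/c$, which lets one computation give both the existence of a multiplier and its bound.

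Section 2 states the standard tools. Section 3 contains two elementary lemmas on normals. The multiplier rule is proved in Sect. 4, followed by a characterization of (RCQ) and by examples. Section 5 treats equilibrium constraints. No result of [5] is used in the proofs.

## 2 Preliminaries

We follow the notation of [6]. The closed ball with center $u$ and radius $r$ is $\mathbb B(u;r)$, the dual unit ball is $\mathbb B^*$, and $d_C$ is the distance to a set $C$. Finite products of Asplund spaces are Asplund. Every bounded sequence in the dual of an Asplund space has a weak\* convergent subsequence [17].

For a set $C$ and a point $u\in C$, the *Fréchet normal cone* $\widehat N(u;C)$ consists of all $u^*$ such that

$$\langle u^*,u'-u\rangle\le o(\|u'-u\|)\quad\text{as } u'\to u,\ u'\in C.$$

For a locally Lipschitz function $\psi$, the *Fréchet subdifferential* $\widehat\partial\psi(u)$ consists of all $u^*$ such that

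$$\langle u^*,u'-u\rangle\le\psi(u')-\psi(u)+o(\|u'-u\|)\quad\text{as } u'\to u.$$

The *limiting* objects $N(u;C)$ and $\partial\psi(u)$ consist of the weak\* limits of sequences $u_k^*\in\widehat N(u_k;C)$ and $u_k^*\in\widehat\partial\psi(u_k)$, respectively, where $u_k\to u$. The *Fréchet coderivative* of $F$ is

$$\widehat D^*F(x)(y^*):=\{u^*:(u^*,-y^*)\in\widehat N((x,F(x));\operatorname{gph}F)\},$$

and the *normal coderivative* $D_N^*F(x)$ is defined in the same way with $N$ in place of $\widehat N$. A set $C$ is *SNC* at $u$ if $\|u_k^*\|\to0$ whenever $u_k\to u$ in $C$, $u_k^*\in\widehat N(u_k;C)$ and $u_k^*\xrightarrow{w^*}0$.

Three facts follow directly from the definitions.

- **(P1)** If $\psi$ is Lipschitz near $u$ with constant $l$, then $\widehat\partial\psi(u)\subseteq\partial\psi(u)\subseteq l\,\mathbb B^*$.
- **(P2)** If $\nu>0$ and $b^*\in\widehat\partial(\nu\|\cdot\|)(w)$, then $\|b^*\|\le\nu$, with equality when $w\ne0$.
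- **(P3)** If $x$ is near $\bar x$ and $u^*\in\widehat D^*F(x)(y^*)$, then $\|u^*\|\le L\|y^*\|$.

Besides weak\* sequential compactness, the proof of the multiplier rule uses only the following two theorems.

**Theorem 2.1** (Ekeland's principle [18], [19, Theorem 3.3.1]) *Let $(P,d)$ be a complete metric space, and let $\varphi:P\to\mathbb R$ be lower semicontinuous and bounded below. For every $\bar p\in P$ and $\varepsilon>0$ there is $\hat p\in P$ that satisfies $\varphi(\hat p)+\varepsilon d(\hat p,\bar p)\le\varphi(\bar p)$ and minimizes $\varphi+\varepsilon d(\cdot,\hat p)$ on $P$.*

**Theorem 2.2** (Fuzzy sum rule [20], [6, Theorem 2.33(b)]) *Let $\Gamma$ be a subset of an Asplund space that is closed near $\hat p\in\Gamma$, let $\varphi$ be Lipschitz near $\hat p$, and let $\varepsilon\ge0$. Suppose that $\hat p$ is a local minimizer of $\varphi+\varepsilon\|\cdot-\hat p\|$ on $\Gamma$. Then for every $\eta>0$ there are $p'\in\mathbb B(\hat p;\eta)$ and $p\in\Gamma\cap\mathbb B(\hat p;\eta)$ such that*

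$$0\in\widehat\partial\varphi(p')+\widehat N(p;\Gamma)+(\varepsilon+\eta)\mathbb B^*.$$

This is the cited rule applied to $\varphi$ and the indicator function of $\Gamma$. The rule characterizes Asplund spaces and involves no constraint qualification. It also underlies the calculus used in [5].

## 3 Normals to a general constraint system

Put $W:=X\times Y$, and write its elements as $w=(z,y)$ and those of its dual as $w^*=(z^*,y^*)$. Unless stated otherwise, $W$ carries any norm generating the product topology, and $W^*$ carries the dual norm. On $X\times W$ we use the norm $\|x\|+\|w\|$. The perturbed constraint system is the set

$$\Gamma:=\{(x,z,y)\in X\times W:\ x+z\in\Omega,\ F(x)+y\in\Lambda\}.$$

It is closed near $\bar p:=(\bar x,0)$, and $(x,0)\in\Gamma$ exactly when $x\in S$.

For $p=(x,z,y)\in\Gamma$, let $\widehat K(p)$ be the cone of all $(x^*,z^*,y^*)$ with

$$z^*\in\widehat N(x+z;\Omega),\qquad y^*\in\widehat N(F(x)+y;\Lambda),\qquad x^*-z^*\in\widehat D^*F(x)(y^*). \tag{3}$$

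Let $K$ be the cone of all $(x^*,z^*,y^*)$ with

$$z^*\in N(\bar x;\Omega),\qquad y^*\in N(F(\bar x);\Lambda),\qquad x^*-z^*\in D_N^*F(\bar x)(y^*).$$

In this notation, (2) reads

$$w^*\in\mathcal M(f)\iff (x^*,w^*)\in K\ \text{ for some } x^*\in-\partial f(\bar x). \tag{4}$$

The first lemma is known; compare [5, Theorem 3.3] and [12, Lemma 3.4]. We prove it from the definition.

**Lemma 3.1** *For every $p\in\Gamma$ one has $\widehat N(p;\Gamma)\subseteq\widehat K(p)$.*

*Proof* Let $p=(x,z,y)$ and $(x^*,z^*,y^*)\in\widehat N(p;\Gamma)$. Test the defining inequality on the following points of $\Gamma$:

$$(x,\,u-x,\,y),\qquad (x,\,z,\,v-F(x)),\qquad \big(x',\,z+x-x',\,y+F(x)-F(x')\big),$$

where $u\in\Omega$, $v\in\Lambda$ and $x'\in X$. Letting $u\to x+z$ and $v\to F(x)+y$ gives the first two inclusions in (3). The third family gives

$$\langle x^*-z^*,x'-x\rangle-\langle y^*,F(x')-F(x)\rangle\le o\big(\|x'-x\|+\|F(x')-F(x)\|\big),$$

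which is the last inclusion. □

**Lemma 3.2** *If $p_k\to\bar p$ in $\Gamma$ and $p_k^*\in\widehat K(p_k)$ is bounded, then a subsequence of $(p_k^*)$ converges weak\* to an element of $K$.*

*Proof* Extract a weak\* convergent subsequence. The base points $x_k+z_k$, $F(x_k)+y_k$ and $(x_k,F(x_k))$ in (3) tend to $\bar x$, $F(\bar x)$ and $(\bar x,F(\bar x))$. The limit therefore lies in $K$, by the definition of limiting normals. □

## 4 Necessary optimality conditions for a general optimization problem

We begin with the qualifications of [5, Definition 4.1].

**Definition 4.1** Let $c>0$. At $\bar x$, and with constant $c$:

1. **(RCQ)** holds if $c\|w^*\|\le\|x^*\|$ for all $(x^*,w^*)\in K$.
2. **(sRCQ1)** holds if $c\|w^*\|\le\|x^*\|$ for all $(x^*,w^*)\in\widehat K(x,w)$, whenever $(x,w)\in\Gamma$ is sufficiently close to $\bar p$ and $x\notin S$.
3. **(sRCQ2)** holds if $c\|x-\bar x\|\le d_\Omega(x)+d_\Lambda(F(x))$ for all $x\notin S$ sufficiently close to $\bar x$.

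In [5] the inequality of (sRCQ1) is required at all points of $\Gamma\setminus\{\bar p\}$ near $\bar p$, so our hypothesis is implied by that one. Whenever (sRCQ2) is assumed, $W$ carries the sum norm $\|z\|+\|y\|$, so that $\|w^*\|=\max\{\|z^*\|,\|y^*\|\}$. This is the convention of [6], whose notation [5] adopts. Example 4.1 shows that the choice matters.

The next lemma is the usual normalization argument, which also appears in the proof of [5, Theorem 4.4].

**Lemma 4.1** *If (RCQ) holds and $\Lambda$ is SNC at $F(\bar x)$, then (sRCQ1) holds with some constant.*

*Proof* Otherwise there are $p_k\to\bar p$ in $\Gamma$ and $(x_k^*,w_k^*)\in\widehat K(p_k)$ with $\|w_k^*\|=1$ and $\|x_k^*\|\to0$. By Lemma 3.2, a subsequence converges weak\* to some $(0,w^*)\in K$, and (RCQ) gives $w^*=0$. Along this subsequence $\|y_k^*\|\to0$ by the SNC property. Then $\|z_k^*\|\le\|x_k^*\|+L\|y_k^*\|\to0$ by (P3). This contradicts $\|w_k^*\|=1$. □

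We can now prove the multiplier rule. It contains [5, Theorem 4.3].

**Theorem 4.1** *Let $\bar x$ be a local minimizer of* (1). *Assume that one of the following holds at $\bar x$:*

1. *(RCQ) with constant $c$, and $\Lambda$ is SNC at $F(\bar x)$;*
2. *(sRCQ1) with constant $c$;*
3. *(sRCQ2) with constant $c$, where $W$ carries the sum norm.*

*Then there is $(z^*,y^*)\in N(\bar x;\Omega)\times N(F(\bar x);\Lambda)$ such that*

$$-z^*\in\partial f(\bar x)+D_N^*F(\bar x)(y^*)\qquad\text{and}\qquad\|(z^*,y^*)\|\le l_f/c.$$

*Proof* Case 1 follows from case 2. Indeed, Lemma 4.1 and case 2 give $\mathcal M(f)\ne\emptyset$, while (4), (RCQ) and (P1) give

$$c\|w^*\|\le l_f\quad\text{for every } w^*\in\mathcal M(f). \tag{5}$$

Assume case 2 or case 3. Choose $r>0$ so that the Lipschitz estimates and the minimality of $\bar x$ hold on $\mathbb B(\bar x;r)$, and so that "sufficiently close" in Definition 4.1 covers distances up to $r$.

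*Step 1: a nearly stationary point.* Fix $\varepsilon\in(0,r/2)$ and put

$$\nu:=\frac{l_f+3\varepsilon}{c}+2\varepsilon,\qquad f_\varepsilon:=\max\{f,\,f(\bar x)-\varepsilon^2\},\qquad\varphi(x,w):=f_\varepsilon(x)+\nu\|w\|.$$

Theorem 2.1, applied on the closed set $\Gamma\cap\mathbb B(\bar p;r)$, gives a point $\hat p=(\hat x,\hat w)$ that minimizes $\varphi+\varepsilon\|\cdot-\hat p\|$ on this set and satisfies

$$\varphi(\hat p)+\varepsilon\|\hat p-\bar p\|\le\varphi(\bar p)=f(\bar x). \tag{6}$$

Since $\varphi\ge f(\bar x)-\varepsilon^2$, we have $\|\hat p-\bar p\|\le\varepsilon<r$. Hence Theorem 2.2 applies. For every $\eta\in(0,\varepsilon]$ it gives points $(x',w')\in X\times W$ and $(x,w)\in\Gamma$ within $\eta$ of $\hat p$, together with $(a^*,b^*)\in\widehat\partial\varphi(x',w')$ and $(x^*,w^*)\in\widehat N((x,w);\Gamma)$, such that

$$\|x^*+a^*\|\le2\varepsilon,\qquad\|w^*+b^*\|\le2\varepsilon. \tag{7}$$

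Lemma 3.1 shows that $(x^*,w^*)\in\widehat K(x,w)$. Varying $x'$ and $w'$ separately shows that $a^*\in\widehat\partial f_\varepsilon(x')$ and $b^*\in\widehat\partial(\nu\|\cdot\|)(w')$. Since $f_\varepsilon$ is Lipschitz with constant $l_f$ on $\mathbb B(\bar x;r)$, it follows from (7), (P1) and (P2) that

$$\|x^*\|\le l_f+2\varepsilon,\qquad\|w^*\|\le\nu+2\varepsilon,\qquad\text{and}\qquad\|w^*\|\ge\nu-2\varepsilon\ \text{ if } w'\ne0. \tag{8}$$

*Step 2: this point is $\bar p$.* Suppose that $\hat p\ne\bar p$. Then (6) and $f\le f_\varepsilon$ give

$$f(\hat x)+\nu\|\hat w\|<f(\bar x). \tag{9}$$

By the minimality of $\bar x$ we have $\hat x\notin S$, and therefore $\hat w\ne0$.

In case 2, take $\eta$ so small that $w'\ne0$ and $f(x)<f(\bar x)$. Then $x\notin S$, and (sRCQ1) together with (8) gives the contradiction

$$l_f+3\varepsilon=c(\nu-2\varepsilon)\le c\|w^*\|\le\|x^*\|\le l_f+2\varepsilon.$$

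In case 3, we have $c\|\hat x-\bar x\|\le d_\Omega(\hat x)+d_\Lambda(F(\hat x))\le\|\hat w\|$. Hence $f(\bar x)-f(\hat x)\le(l_f/c)\|\hat w\|\le\nu\|\hat w\|$, which contradicts (9).

*Step 3: the limit.* Thus $\hat p=\bar p$. Since $f_\varepsilon=f$ near $\bar x$, we can take $\eta$ so small that $a^*\in\widehat\partial f(x')$. Do this for a sequence $\varepsilon_k\downarrow0$, and index the resulting objects by $k$. Then $x_k'\to\bar x$ and $(x_k,w_k)\to\bar p$. By (8), the sequence $(x_k^*,w_k^*)$ is bounded and $\limsup_k\|w_k^*\|\le l_f/c$.

By Lemma 3.2, a subsequence converges weak\* to some $(\bar x^*,\bar w^*)\in K$. The dual norm is weak\* lower semicontinuous, so $\|\bar w^*\|\le l_f/c$. By (7), $a_k^*\xrightarrow{w^*}-\bar x^*$ along the subsequence, so $-\bar x^*\in\partial f(\bar x)$. By (4), $\bar w^*$ is the required multiplier. □

*Remark 4.1* The truncation takes the place of the error bound. Without it, the Lipschitz estimate only gives $\varphi\ge f(\bar x)-l_fr$ on the ball of radius $r$. That is too weak to keep an Ekeland point of small slope away from the boundary of the ball.

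The characterization in [5, Theorem 4.4(1)] follows at once.

**Definition 4.2** ([5]) The condition **(BLCQ)** holds at $\bar x$ with constant $l>0$ if $\mathcal M(g)$ is nonempty and bounded by $l\,l_g$ for every function $g$ that is Lipschitz near $\bar x$ with constant $l_g$ and has a local minimum on $S$ at $\bar x$.

**Theorem 4.2** *Let $\Lambda$ be SNC at $F(\bar x)$. Then (RCQ) holds with constant $c$ if and only if (BLCQ) holds with constant $1/c$.*

*Proof* If (RCQ) holds, apply Theorem 4.1 and (5) to $g$. Conversely, let $(x^*,w^*)\in K$ and put $g:=\|x^*\|\,\|\cdot-\bar x\|$. This function is minimal at $\bar x$, has Lipschitz constant $\|x^*\|$, and satisfies $-x^*\in\partial g(\bar x)$. By (4), $w^*\in\mathcal M(g)$, so (BLCQ) gives $\|w^*\|\le\|x^*\|/c$. □

The first example shows that the bound of Theorem 4.1 is sharp in all three cases.

*Example 4.1* Let $X=\mathbb R^2$ with the $\ell^1$ norm, let $Y=\mathbb R$, and give $W$ the sum norm. Take

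$$\Omega=\{0\}\times\mathbb R,\qquad\Lambda=\{0\},\qquad F(x)=x_2,\qquad f(x)=x_1+x_2.$$

Then $S=\{0\}$ and $l_f=1$. The cones $K$ and $\widehat K(p)$ consist of the triples $x^*=(s,t)$, $z^*=(s,0)$, $y^*=t$ with $s,t\in\mathbb R$. Also $d_\Omega(x)+d_\Lambda(F(x))=\|x\|$. Thus all three qualifications hold with $c=1$. The only multiplier is $z^*=(-1,0)$, $y^*=-1$, and its norm is $1=l_f/c$.

Condition (sRCQ2) does not involve the norm of $W$. Case 3 would therefore be false if multipliers were measured by $\|z^*\|+\|y^*\|$, even with the bound relaxed to every $\nu>l_f/c$.

The second example shows that the remaining SNC assumption cannot be removed.

*Example 4.2* Let $X=\Omega=\mathbb R$ and $Y=\ell^2$. Take

$$\Lambda=\{y:|y_n|\le n^{-2}\text{ for all }n\},\qquad F(x)=(x/n)_{n\ge1},\qquad f(x)=x.$$

Then $S=\{0\}$. The convex set $\Lambda$ contains $\pm n^{-2}e_n$ for every standard unit vector $e_n$, so $N(0;\Lambda)=\{0\}$. Hence $K=\{0\}$, and (RCQ) holds with every constant. However, $\partial f(0)=\{1\}$, so $\mathcal M(f)=\emptyset$ by (4).

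## 5 Application to nonsmooth mathematical programs with equilibrium constraints

Let $g:X\to\mathbb R^m$, $h:X\to\mathbb R^n$ and $G,H:X\to\mathbb R^q$ be Lipschitz near $\bar x$, and consider the problem

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\ \ h(x)=0,\ \ G(x)\ge0,\ \ H(x)\ge0,\ \ G(x)^TH(x)=0,\ \ x\in\Omega. \tag{10}$$

This is problem (1) with

$$F:=(g,h,-G,-H),\qquad\Lambda:=\mathbb R^m_-\times\{0\}\times\{(a,b)\in\mathbb R^q_-\times\mathbb R^q_-:a^Tb=0\}. \tag{11}$$

**Theorem 5.1** *Let $\bar x$ be a local minimizer of* (10). *Assume that the system* (11), *together with $\Omega$, satisfies one of the three qualifications of Definition 4.1 with constant $c$, with the sum norm on $W$ in the case of (sRCQ2). Then there are $z^*\in N(\bar x;\Omega)$ and $\lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H)$ such that $\|(z^*,\lambda)\|\le l_f/c$ and*

$$-z^*\in\partial f(\bar x)+\partial\big(\langle\lambda^g,g\rangle+\langle\lambda^h,h\rangle-\langle\lambda^G,G\rangle-\langle\lambda^H,H\rangle\big)(\bar x).$$

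*Moreover, $\lambda^g\ge0$, $\langle\lambda^g,g(\bar x)\rangle=0$, and $\lambda_i^GG_i(\bar x)=\lambda_i^HH_i(\bar x)=0$ for all $i$. If $G_i(\bar x)=H_i(\bar x)=0$, then either $\lambda_i^G$ and $\lambda_i^H$ are both positive or their product is zero.*

*Proof* The space $Y$ is finite-dimensional, so $\Lambda$ is SNC and Theorem 4.1 applies. For a Lipschitz map into a finite-dimensional space, $D_N^*F(\bar x)(\lambda)=\partial\langle\lambda,F\rangle(\bar x)$ by [6, Theorem 1.90]. This gives the inclusion.

The sign conditions express $\lambda\in N(F(\bar x);\Lambda)$, one factor of $\Lambda$ at a time. In particular, the limiting normal cone to $\{(a,b)\in\mathbb R^2_-:ab=0\}$ is $\mathbb R\times\{0\}$ at $(0,b)$ with $b<0$, and $\{0\}\times\mathbb R$ at $(a,0)$ with $a<0$. At the origin it is the union of these two lines with $\mathbb R^2_+$. □

## 6 Conclusion

For Lipschitz problems in Asplund spaces, the bounded multiplier rule of [5] follows from Ekeland's principle and the fuzzy sum rule applied to one truncated penalty function. The two semi-regularity qualifications enter only to show that the Ekeland point is the reference point. The regularity qualification reduces to the first of them when $\Lambda$ is SNC. The stability theory of the perturbed constraint system is not needed, and the resulting bound $l_f/c$ cannot be lowered in general.
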